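# A Short Convergence Proof for Multiple Wasserstein Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Wasserstein Gradient Descent (MWGraD) minimizes $K$ functionals of a probability distribution using gradient estimates with error at most $\sigma$. Nguyen, Mamitsuka and Nakamura bound its average squared Pareto residual by $\mathcal O(\epsilon^2)+3\sigma^2$. We give a short, self-contained proof that follows one scalar potential and completes one square. It needs fewer conditions on the step sizes, and it also settles the constant in the explicit version of their theorem. The bound $\epsilon^2+3\sigma^2$ holds for $K\le7$, fails for every $K\ge 8$, and holds for all $K$ with $4$ in place of $3$.

## 1 Introduction

Sampling, variational inference and generative modeling can each be posed as the minimization of a functional over probability distributions. With several targets or tasks there are several functionals $F_1,\dots,F_K$, usually without a common minimizer. One then looks for a Pareto stationary distribution, at which some convex combination of their Wasserstein gradients vanishes.

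Nguyen et al. [2025] proposed MWGraD for this problem. Each iteration moves the distribution along a weighted sum of estimated gradients and updates the weights by one projected gradient step. Their main result (Theorem 2 there, made formal as Theorem 4) bounds the average squared residual by $\mathcal O(\epsilon^2)+3\sigma^2$. It assumes neither convexity nor bounded gradients. Their proof expands each step around the true gradient and estimates the error terms separately. It then controls every objective by an induction with three budgets for the accumulated remainders.

We prove the theorem with a shorter argument, which differs in three ways.

1. **Progress is measured by the direction actually taken.** The first-order terms of the two updates then cancel up to one inner product. The second-order terms are absorbed by the descent term, so they need no budget.
2. **Only one scalar is tracked.** The weight step requires a bound only on the sum of the squared gradient norms. The potential that we telescope already provides it.
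3. **The error terms are merged before they are estimated.** A single completed square then gives the coefficient of $\sigma^2$.

The resulting coefficient is
$$
c_K=1+\tfrac13\left(3-\tfrac4K\right)^2 .
$$
It is below $4$ for all $K$ and below $3$ for $K\le7$. Under the original parameter conditions we obtain $\epsilon^2+c_K\sigma^2$, and from it the bound $\mathcal O(\epsilon^2)+3\sigma^2$ for every $K$.

We do not prove the explicit bound $\epsilon^2+3\sigma^2$ for $K\ge8$, because it is false (Section 5). In the original proof, a term $\alpha\sigma(M+\sigma)$ of the last one-step inequality is lost when that inequality is summed.

## 2 Related Works

**Distributional Optimization.** MWGraD extends the multi-target sampler of Phan et al. [2022] to general functionals. Later work treats continuous-time and accelerated flows under geodesic convexity [Nguyen et al., 2026] and proximal methods [Nguyen, 2026]. We know of no proof of the nonconvex theorem with inexact gradients other than the original argument.

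**Multi-Objective Optimization (MOO).** The min-norm weights come from the multiple gradient descent algorithm [Désidéri, 2012]. Most ingredients of our proof have precedents.

- The inequality for the weight step is that of online gradient descent [Zinkevich, 2003]. Chen et al. [2023] and Zhang et al. [2025] combine it with descent for a fixed weighting of the objectives.
- Zhang et al. [2025] give the closest Euclidean analysis. With exact gradients, they absorb the second-order terms into the descent term. They also bound gradients through function values by induction, as Li et al. [2023] do for one objective.
- Chayti et al. [2026] compare with the uniform weights in their analysis of an entropic weight update.
- Chen [2026] expands around the computed direction for a stochastic method whose weights solve the min-norm problem exactly.

Those analyses do not treat a single weight step driven by arbitrarily biased estimates, and we invoke none of their results. Our additions are the use of one potential for both stability and convergence, the merged error term that yields $c_K$, and the lower bounds.

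## 3 Preliminaries

### 3.1 Basic Concepts of Wasserstein Space

Let $\mathcal P_2(\mathcal X)$ be the distributions on $\mathcal X\subseteq\mathbb R^n$ with finite second moment. We represent a tangent vector at $q$ by its velocity field $v$, and write
$$
\langle v,v'\rangle_q=\int\langle v(x),v'(x)\rangle\,dq(x),\qquad \mathrm{Exp}_q(v)=(\mathrm{id}+v)\sharp q .
$$
The Wasserstein gradient of $F$ is represented by $\nabla\delta F(q)$, where $\delta F$ is the first variation.

### 3.2 Basic Concepts of MWGraD

Let $K\ge2$. Let $\mathcal W\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$ and Euclidean projection $\Pi_{\mathcal W}$. At iteration $t$, the true velocities are $v_k^{(t)}=\nabla\delta F_k(q^{(t)})$, and the algorithm receives estimates $\tilde v_k^{(t)}$. For $z\in\mathbb R^K$, put $V^{(t)}z=\sum_kz_kv_k^{(t)}$ and $\tilde V^{(t)}z=\sum_kz_k\tilde v_k^{(t)}$.

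Starting from $q^{(0)}$ and $w^{(0)}\in\mathcal W$, with step sizes $\alpha,\beta>0$, MWGraD computes $d^{(t)}=\tilde V^{(t)}w^{(t)}$ and sets
$$
q^{(t+1)}=\mathrm{Exp}_{q^{(t)}}(-\alpha d^{(t)}),\qquad
w^{(t+1)}=\Pi_{\mathcal W}\Big(w^{(t)}-\beta\big[\langle\tilde v_k^{(t)},d^{(t)}\rangle_{q^{(t)}}\big]_{k=1}^K\Big).\tag{1}
$$
This is the iteration analyzed by Nguyen et al. [2025]. Their implementation sums over particles instead of averaging, which rescales $\beta$.

**Definition 1 (Average residual).** The average residual of a run of length $T$ is
$$
R_T=\frac1T\sum_{t=0}^{T-1}\big\|V^{(t)}w^{(t)}\big\|_{q^{(t)}}^2 .
$$

The smallest summand is at most $R_T$. Hence the run, and any continuation of it, contains a $\sqrt{R_T}$-accurate Pareto stationary distribution.

## 4 Convergence Analysis of MWGraD

We state the assumptions, give a general bound, and then specialize it to the original parameters.

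### 4.1 Assumptions

**Assumption 1 (Wasserstein gradient error).** For all $k$ and $t$, $\|\tilde v_k^{(t)}-v_k^{(t)}\|_{q^{(t)}}\le\sigma$.

**Assumption 2 (Geodesic smoothness).** There is $L>0$ such that, for all $k$, $q$ and $v$,
$$
F_k(\mathrm{Exp}_q(v))\le F_k(q)+\langle\nabla\delta F_k(q),v\rangle_q+\tfrac L2\|v\|_q^2.\tag{2}
$$

Nguyen et al. [2025] write the second assumption with the inverse of $\mathrm{Exp}_q$ and apply it in the form (2). We need it only for the two kinds of step that they use, $v=-\alpha d^{(t)}$ and $v=-v_k^{(t)}/L$. As in their proof, $F_k^*=\inf F_k$ is finite, and $\Delta>0$ is a constant with $F_k(q^{(0)})-F_k^*\le\Delta$ for all $k$.

### 4.2 A General Bound

**Theorem 1.** *Under Assumptions 1 and 2, put*
$$
B=\Delta+\frac{\alpha}{2\beta}+\frac{\alpha T\sigma^2}{3},\qquad
\eta=\frac{L\alpha}{2}+\beta K(2LB+\sigma^2).
$$
*If $\eta\le1/4$, then*
$$
R_T\le\frac{4\Delta}{\alpha T}+\frac{2}{\beta T}+(c_K+6\eta)\,\sigma^2 .
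$$

The complete proof is in Appendix A. For $\sigma=0$, the theorem gives the rate $\mathcal O(1/T)$ with constant step sizes.

For a fixed $\sigma>0$, take $\epsilon\le1$, $\alpha=\beta=a\epsilon^2$ and $T=\lceil\epsilon^{-4}\rceil$. Then $\eta\to0$ as $a\to0$, uniformly in $\epsilon$. A small constant $a$ therefore gives $\mathcal O(\epsilon^2)+3\sigma^2$ for $K\le7$, and $\mathcal O(\epsilon^2)+4\sigma^2$ for every $K$.

### 4.3 The Original Parameter Conditions

Fix constants $b_1,b_2,b_3>0$ and $C\ge\Delta+b_1+b_2+b_3$, and put $N=2LC+\sigma^2$. The conditions of Nguyen et al. [2025, Theorem 4] are
$$
\beta\le\frac{\epsilon^2}{24KN^2},\qquad
\alpha\le\min\Big\{\frac{4b_1}{3T\sigma^2},\ \beta b_2,\ \frac{b_3}{2\beta TKN^2}\Big\},\qquad
T\ge\max\Big\{\frac{12\Delta}{\alpha\epsilon^2},\ \frac{12}{\beta\epsilon^2}\Big\}.\tag{3}
$$
In their notation $N=M^2+\sigma^2$, with $M^2=2LC$ as in their Lemma 3. Their statement omits the square on $M$ in two places, which we read as misprints.

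**Theorem 2.** *Under Assumptions 1 and 2 and conditions (3), $R_T\le\epsilon^2+c_K\sigma^2$. In particular:*

*(a) for every $K$, $\;R_T\le\big(1+\frac{b_1}{9\Delta}\big)\epsilon^2+3\sigma^2=\mathcal O(\epsilon^2)+3\sigma^2$;*

*(b) for $K\le7$, $\;R_T\le\epsilon^2+3\sigma^2$.*

Part (a) is the main theorem of Nguyen et al. [2025], under the conditions they give as its formal meaning. Part (b) is their explicit bound, for exactly those $K$ for which it is true. For the values of $K$ in their experiments, the coefficient improves to $c_2=4/3$ and $c_4=7/3$.

The proof is in Appendix B. For small $\epsilon$ it is a substitution into Theorem 1, and the condition involving $b_3$ is not needed. Part (a) uses the fact that (3) forces $\sigma^2\le b_1\epsilon^2/(9\Delta)$. Theorem 1 has no such restriction.

## 5 Results on Synthetic Instances

Two constructions show that the qualifications above cannot be removed. Neither is used in the convergence proof. As in the original theorem, the estimates are constrained only by Assumption 1, so we make no claim about any particular estimator.

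**The coefficient of $\sigma^2$.** Small errors can steer the weights toward whichever objective currently has the largest true gradient.

**Theorem 3.** *Let $K\ge3$ and $0<\delta<1/4$. There are bounded functionals on $\mathcal P_2(\mathbb R)$ and estimates satisfying Assumptions 1 and 2, with $\sigma=1+\delta$ and $q^{(0)}=\mathcal N(0,1)$, such that*
$$
R_T\ge(1-4\delta)\left(2-\tfrac2K\right)^2
\quad\text{whenever}\quad \beta\le1,\quad \alpha\le\frac{\delta^2\beta}{16},\quad \alpha T\ge\frac3\delta .
$$
*For every $K\ge8$ and $0<\epsilon\le1/10$, there is consequently a run that satisfies (3), for suitable $b_1,b_2,b_3,C$, and has $R_T>\epsilon^2+3\sigma^2$.*

Since $c_K-(2-2/K)^2=4/(3K^2)$, our coefficient is within $4/(3K^2)$ of the best possible. The best coefficient independent of $K$ is $4$.

**The length of the run.** The informal statement of the original theorem displays only a lower bound on $T$. Conditions (3) and Theorem 1 also limit $T$ from above when $\sigma>0$. Some such limit is necessary for the average.

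**Theorem 4.** *Let $K=2$ and $\sigma=3$. There is an absolute constant $L$ with the following property. For all $\alpha\in(0,1]$, $\beta>0$ and $A\ge\max\{1,1/\beta\}$, some run satisfies Assumptions 1 and 2, starts at a common minimizer of the objectives, and has $R_T\to A^2$ as $T\to\infty$.*

Both proofs are in Appendix C.

## 6 Conclusion

The convergence theorem for MWGraD follows from one inequality for one potential: the mean optimality gap plus a multiple of the squared distance of the weights from uniform. That inequality both keeps the gradients bounded and telescopes to the rate. It gives the explicit coefficient $3$ for up to seven objectives, and no proof can give it for more.

## Appendix A. Proof of Theorem 1

*Proof.* Let $u=(1/K,\dots,1/K)$ and
$$
\Phi_t=\sum_ku_k\big(F_k(q^{(t)})-F_k^*\big)+\frac{\alpha}{2\beta}\|w^{(t)}-u\|_2^2\ \ge 0 .
$$
Since $\|w-u\|_2^2=\|w\|_2^2-1/K\le1$ on $\mathcal W$, we have $\Phi_0\le\Delta+\alpha/(2\beta)$. We drop the index $t$ where possible and write $r=\|d\|$ and $E=\tilde V-V$. Assumption 1 gives $\|Ez\|\le\sigma\|z\|_1$ for all $z\in\mathbb R^K$.

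**One step.** Smoothness gives the first inequality below. Nonexpansiveness of $\Pi_{\mathcal W}$ and Cauchy–Schwarz give the second:
$$
\begin{aligned}
\textstyle\sum_ku_k\big(F_k(q^{(t+1)})-F_k(q)\big)&\le-\alpha\langle Vu,d\rangle+\tfrac12L\alpha^2r^2,\\
\|w^{(t+1)}-u\|_2^2-\|w-u\|_2^2&\le-2\beta\langle d-\tilde Vu,d\rangle+\beta^2r^2\textstyle\sum_k\|\tilde v_k\|^2 .
\end{aligned}
$$
Adding them with weights $1/\alpha$ and $1/(2\beta)$, we get
$$
\frac{\Phi_{t+1}-\Phi_t}{\alpha}\le\langle Eu,d\rangle-(1-\eta_t)r^2,
\qquad \eta_t=\frac{L\alpha}2+\frac\beta2\sum_k\|\tilde v_k\|^2.\tag{4}
$$

**Stability.** Taking $v=-v_k/L$ in (2) gives
$$
\|v_k\|^2\le2L\big(F_k(q)-F_k^*\big).\tag{5}
$$
Hence $\frac12\sum_k\|\tilde v_k\|^2\le K(2L\Phi_t+\sigma^2)$. So if $\Phi_t\le B$, then $\eta_t\le\eta\le\frac14$, and the right side of (4) is at most $\sigma r-\frac34r^2\le\sigma^2/3$. By induction, $\Phi_t\le\Phi_0+\alpha t\sigma^2/3\le B$ and $\eta_t\le\eta$ for all $t<T$.

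**The residual.** Put $\kappa=3-4/K$. Then $\|2u-w\|_1\le\kappa$, because the left side is convex in $w$ and equals $\kappa$ at every vertex. Expand $\|Vw\|^2=\|d-Ew\|^2$ and add four times (4):
$$
\begin{aligned}
\|Vw\|^2+\frac{4(\Phi_{t+1}-\Phi_t)}{\alpha}
&\le\|Ew\|^2+2\langle E(2u-w),d\rangle-(3-4\eta)r^2\\
&\le\sigma^2+2\kappa\sigma r-(3-4\eta)r^2\\
&\le\Big(1+\frac{\kappa^2}{3-4\eta}\Big)\sigma^2\ \le\ (c_K+6\eta)\sigma^2 .
\end{aligned}
$$
The last step uses $c_K=1+\kappa^2/3$, $\kappa^2\le9$ and $3-4\eta\ge2$. Average over $t<T$, and use $\Phi_T\ge0$ and the bound on $\Phi_0$. ∎

## Appendix B. Proof of Theorem 2

*Proof.* First let $\epsilon^2\le5N$. By (3), $B\le\Delta+b_2+b_1\le C$. Also $\alpha\le\beta C$, so $L\alpha/2\le\beta N/4\le\beta KN/8$. Therefore
$$
\eta\le\frac98\beta KN\le\frac{\epsilon^2}{20N}\le\frac14 .
$$
Since $\sigma^2\le N$, Theorem 1 gives
$$
R_T\le\Big(\frac13+\frac16+\frac3{10}\Big)\epsilon^2+c_K\sigma^2\le\epsilon^2+c_K\sigma^2 .
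$$
The case $\epsilon^2>5N$ is covered in the remark below.

For (a), conditions (3) give $12\Delta\sigma^2/\epsilon^2\le\alpha T\sigma^2\le4b_1/3$. Thus $c_K\sigma^2\le3\sigma^2+\sigma^2\le3\sigma^2+b_1\epsilon^2/(9\Delta)$. For (b), $c_K$ increases with $K$, and $c_7=436/147<3$. ∎

**Remark (large $\epsilon$).** The original main theorem takes $\epsilon$ small, but its formal version does not say so. If $\epsilon^2>5N$, the bound holds because every gradient has norm below $\epsilon$.

Indeed, (3) gives $\alpha^2\le\alpha\beta b_2\le b_2b_3/N^2\le1/(4L^2)$, so $L\alpha\le1/2$. The derivation of (4) is valid for any $u\in\mathcal W$, and we apply it to each vertex $u=e_k$, for which $\Phi_0\le\Delta+\alpha/\beta$. While all gaps $F_k(q^{(t)})-F_k^*$ are at most $C$, (5) gives $\|\tilde v_k\|^2\le2N$ and hence $r^2\le2N$. The right side of (4) is then at most $\sigma^2/2+2\beta KN^2$. By induction, every gap up to time $T$ is at most
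$$
\Delta+\alpha/\beta+\alpha T\sigma^2/2+2\alpha\beta TKN^2\le\Delta+b_2+b_1+b_3\le C .
$$
By (5), $R_T\le2LC<\epsilon^2$.

## Appendix C. Proofs of Theorems 3 and 4

Both constructions use $F_k(q)=f_k(m(q))$, where $m(q)$ is the mean of $q$ and $\nabla f_k$ is $L$-Lipschitz. The velocity $\nabla\delta F_k(q)$ is the constant field $\nabla f_k(m(q))$. For any coupling $(X,Y)$ of two distributions, smoothness of $f_k$ and Jensen's inequality give
$$
f_k(\mathbb EY)\le f_k(\mathbb EX)+\mathbb E\langle\nabla f_k(\mathbb EX),Y-X\rangle+\tfrac L2\mathbb E\|Y-X\|_2^2 .
$$
So Assumption 2 holds, both in the form (2) and along optimal couplings.

The estimates will also be constant fields. Each step of (1) then translates the distribution, and it suffices to follow the mean. We start from the standard normal distribution, whose mean is $0$.

### C.1 Proof of Theorem 3

**The instance.** Divide $\mathbb R$ into cells $(j-1,j]$, $j\in\mathbb Z$. Call objective $k$ *active* on the cells with $j\equiv k\pmod K$. Let $\varphi_k(x)=\min\{1,\operatorname{dist}(x,\mathbb Z)/\delta\}$ on those cells, and $\varphi_k=0$ elsewhere. Put $a=1-2(1-\delta)/K\in[1/3,1)$, and define
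$$
f_k'=a-1+2\varphi_k,\qquad
\tilde v_k=\begin{cases}a&\text{if $k$ is active at $m(q)$,}\\ a+\delta&\text{otherwise.}\end{cases}
$$
The integral of $f_k'$ over a period is $K(a-1)+2(1-\delta)=0$. Thus $f_k$ is periodic and bounded. Its derivative is $(2/\delta)$-Lipschitz, and all errors are at most $1+\delta$. Since $d\in[a,a+\delta]\subset[1/3,2]$, the mean moves left at every step.

**The weights.** Adding a multiple of $\mathbf 1=(1,\dots,1)$ to a vector does not change its projection onto $\mathcal W$. While $k$ is active, the weight update is therefore
$$
w\mapsto\Pi_{\mathcal W}(w+he_k),\qquad h=\beta\delta d\ge\beta\delta/3 .
$$
This map fixes $e_k$, and its value has the form $(w+he_k-\tau\mathbf 1)_+$ with $\tau\ge0$.

Suppose the value is not $e_k$. Then some coordinate other than $k$ loses exactly $\tau$, and no such coordinate grows. So coordinate $k$ gains at least $\max\{\tau,h-\tau\}\ge\beta\delta/6$.

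It follows that $w=e_k$ within $\lceil6/(\beta\delta)\rceil$ steps of entering a cell. By then the distance of the mean from the right end of the cell is at most
$$
2\alpha\Big(\frac6{\beta\delta}+2\Big)\le\frac{16\alpha}{\beta\delta}\le\delta .
$$

**The residual.** The mean next crosses the interval of length $1-2\delta$ on which $\varphi_k=1$, in steps of length $\alpha a\le\delta$. At least $(1-2\delta)/(\alpha a)-1\ge(1-3\delta)/(\alpha a)$ iterates lie in that interval. Each of them has $\|Vw\|^2=(1+a)^2\ge(2-2/K)^2$.

By time $T$, the mean has crossed at least $\lfloor\alpha aT\rfloor\ge(1-\delta)\alpha aT$ whole cells. Hence $R_T\ge(1-3\delta)(1-\delta)(2-2/K)^2$, which proves the lower bound.

**The parameters.** Let $K\ge8$, $\epsilon\le1/10$ and $\delta=1/400$. Then
$$
(1-4\delta)(2-2/K)^2\ge0.99\cdot\tfrac{49}{16}>3.03>\epsilon^2+3\sigma^2 .
$$
Put $S=\max\{12\Delta/\epsilon^2,\,3/\delta\}$, and choose in turn
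$$
b_1=\frac{3S\sigma^2}4,\quad b_2=1,\quad b_3=\frac{S\epsilon^2}{12},\quad
C=\Delta+b_1+b_2+b_3,\quad \beta=\frac{\epsilon^2}{24KN^2},\quad \alpha=\frac ST .
$$
Only $\alpha$ depends on $T$. The conditions in (3) that involve $b_1$ and $b_3$ hold with equality, and $\alpha T=S$. All remaining conditions, in (3) and in the lower bound, hold once $T$ is large. ∎

### C.2 Proof of Theorem 4

Fix a $C^2$ function $\psi:\mathbb R\to[-2,2]$ with bounded first and second derivatives and with $\psi(s)=s$ on $[-1,1]$. On $\mathbb R^2$, let
$$
f_{1,2}(x,y)=A^2\sin^2(y/A^2)\,\big(2\pm\psi(x/A)\big).
$$
These functions are nonnegative and vanish at the origin. Their Hessians are bounded uniformly in $A\ge1$. Start from $w^{(0)}=(1/2,1/2)$, and choose $c\in(0,1]$ so that $\pi A^2/(2\alpha c)$ is an integer.

First use the estimates $(\partial_xf_k,-c)$. On the line $x=0$ their errors are at most $3$, the direction is $d=(0,-c)$, and the weights do not change. Continue until the mean reaches $(0,\pi A^2/2)$. On the segment $y=\pi A^2/2$, $|x|\le A$, the true gradients are $(\pm A,0)$.

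Next use the estimates $(1\pm A,0)$ for one step. Since $\beta A\ge1$, this gives $x=-\alpha$ and $w=e_2$.

From then on use exact gradients. Since $\beta A^2\ge1$, the pair $(x,w)$ alternates between $(-\alpha,e_2)$ and $(\alpha A-\alpha,e_1)$, and the mean stays on the segment. Every later iterate has $\|Vw\|^2=A^2$, so $R_T\to A^2$. ∎
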